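# Optimal Confidence Bounds for Agreement Among Analytical Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Agreement among correlated analyses can be measured by the shortest interval containing a given weight of their population effects. Confidence bounds for its width have been obtained by projecting simultaneous contrasts, with an efficient algorithm for the lower endpoint and enumeration for the upper. We ask what is possible when all confidence procedures are allowed, and find that the asymmetry reverses. For every Gaussian covariance, weighting and effect vector, a convex program determines the best upper bound, up to a fixed margin in the retained weight and constants free of the number $m$ of analyses. The bound is attained by a weighted sum of squares, and one subset chosen in advance suffices. The sharp projection can be longer by a factor of order $m^{1/4}(\log m)^{1/2}$, and this is the worst order. In contrast, the best lower bound cannot be approximated in polynomial time within any factor, whatever the margin, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

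## 1 Introduction

Suppose that many specifications have been fitted to one data set, and we wish to report that three quarters of their targets agree. How small a tolerance can honestly accompany that statement? And if we wish to report that no such agreement exists, can a feasible computation extract the available evidence? Both kinds of statement are of interest in multiverse and many-analyst studies (Steegen et al., 2016; Silberzahn et al., 2018).

Chatterjee (2026) formalizes agreement through the shortest interval containing a prescribed weight of the effects, and computes the extremes of its width over a simultaneous confidence region for contrasts. The minimum is found by maximum flow, and the maximum by linear programs indexed by orderings. That paper stresses that the endpoints are sharp only for the given region. We remove this restriction and compare all valid procedures, separately at each covariance matrix and each effect vector.

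The closest results concern signal detection. For separation in Euclidean norm, the squared detection radius is of the order of the Frobenius norm of the covariance (Baraud, 2002; Laurent et al., 2012; Blanchard and Fermanian, 2021). The proof diagonalizes the covariance, which is not possible here because the interval width is not rotation invariant. Sharp rates for other alternatives have been obtained under equicorrelated or grouped errors (Kotekal and Gao, 2021) and under independent heteroscedastic errors (Chhor et al., 2022). Vilfort (2026) gives an upper confidence bound for a fixed quadratic measure of heterogeneity. Our target is nonconvex, the covariance is arbitrary, and the quadratic form has to be found. As in the instance-optimal distribution testing of Valiant and Valiant (2017), the answer is a trimmed norm.

The two directions differ for a simple reason. An upper bound must exclude dispersed configurations, and dispersion is generic: a Gaussian perturbation with a suitable covariance produces it. The search for that covariance is convex, and its dual supplies the procedure. A lower bound must exclude configurations in which many effects coincide. Finding such a configuration can amount to satisfying many linear equations at once.

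## 2 The population quantity and its benchmarks

Let $w_1,\dots,w_m>0$ be fixed weights with sum one, and write $w(S)=\sum_{i\in S}w_i$. For $0<q\le1$ and $x\in\mathbb R^m$, the width at retained weight $q$ is
$$R_q(x)=\min_{S:\,w(S)\ge q}\ \max_{i,j\in S}(x_j-x_i).$$
We observe $X\sim N_m(\theta,V)$, where $V$ is known and may be singular. Fix $\alpha,\beta>0$ with $\gamma=1-\alpha-\beta>0$.

A possibly randomized statistic $U$ is a *valid upper bound* at weight $q$ if $\mathbb P_\xi\{R_q(\xi)\le U\}\ge1-\alpha$ for every mean vector $\xi\in\mathbb R^m$. Valid lower bounds $L\ge0$ are defined in the same way. Put
$$
\begin{aligned}
\tau_q(\theta)&=\inf\{t\ge0:\ \mathbb P_\theta(U\le t)\ge1-\beta\text{ for some valid }U\},\\
\ell_q(\theta)&=\sup\{t\ge0:\ \mathbb P_\theta(L\ge t)\ge1-\beta\text{ for some valid }L\}.
\end{aligned}
$$
Thus $\tau_q$ is the smallest tolerance that can be certified with power $1-\beta$, and $\ell_q$ is the largest that can be refuted. Both are nondecreasing in $q$. Since $\alpha+\beta<1$, we have $\ell_q(\theta)\le R_q(\theta)\le\tau_q(\theta)$.

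As in a power calculation, the procedure may be designed with $\theta$ in mind, but it must be valid everywhere. The case $\theta=0$ describes what can be certified when the analyses agree completely.

## 3 Optimal upper bounds

For $0<p\le1$, let $\mathcal A_p=\{a:0\le a_j\le w_j,\ \sum_ja_j=p\}$ be the fractional subsets of weight $p$. A *pair design* is a matrix $\lambda_{ij}=\mu_ia_{ij}$, where $\mu$ is a probability vector and every row $a_{i\cdot}$ lies in $\mathcal A_p$. It selects an anchor $i$ at random and compares it with analyses of total weight $p$. The designs form the polytope
$$\mathcal P_p=\Big\{\lambda\ge0:\ \sum_{i,j}\lambda_{ij}=p,\quad p\lambda_{ij}\le w_j\sum_k\lambda_{ik}\text{ for all }i,j\Big\}.$$

Define the symmetric matrix $H_\lambda$ by $x^\top H_\lambda x=\sum_{i,j}\lambda_{ij}(x_i-x_j)^2$. For positive semidefinite $H$, put
$$\nu(H)=\{\operatorname{tr}(HVHV)\}^{1/2}=\|V^{1/2}HV^{1/2}\|_F .$$
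This is $2^{-1/2}$ times the standard deviation of $X^\top HX$ at $\theta=0$. The central quantity is
$$\Gamma_p(\theta)^2=\min_{\lambda\in\mathcal P_p}\{\theta^\top H_\lambda\theta+\nu(H_\lambda)\}.\tag{1}$$
This is a second-order cone program in the $m^2$ entries of $\lambda$, so it can be solved to any prescribed accuracy in polynomial time. Given a design chosen independently of $X$, set $Y=X^\top H_\lambda X-\operatorname{tr}(H_\lambda V)$ and, for $0<q<p$,
$$U_q^*=\frac{2}{(p-q)^{1/2}}\Big[2Y+\{1+8\log(1/\alpha)\}\,\nu(H_\lambda)\Big]_+^{1/2}.\tag{2}$$

**Theorem 1 (Quadratic bound).** *For every $\lambda\in\mathcal P_p$ and every $\theta$, with probability at least $1-\alpha$, $R_q(\theta)\le U_q^*$ for all $q<p$ simultaneously. If $\lambda$ solves (1) at a planning value $\theta^0$, then for every $\theta$, with probability at least $1-\beta$,*
$$U_q^*\le\kappa\,(p-q)^{-1/2}\{\Gamma_p(\theta^0)+R_1(\theta-\theta^0)\}\qquad(q<p),$$
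*where $\kappa=2\{2+8\log(1/\alpha)+(8/\beta)^{1/2}\}^{1/2}$.*

Coverage depends neither on the planning value nor on solving (1) exactly. A band for all $q<1$ follows by using $p=1/J,2/J,\dots,1$, each at level $\alpha/J$.

Validity also extends beyond the Gaussian model. Suppose $Z_1,\dots,Z_n$, $n\ge2$, are independent and identically distributed vectors with mean $\theta$ and unknown covariance $\Sigma\preceq nV$. Following Chen and Qin (2010), take $Y=\{n(n-1)\}^{-1}\sum_{k\ne l}Z_k^\top H_\lambda Z_l$. Then (2) remains valid with $4/\alpha$ in place of $8\log(1/\alpha)$.

The next result shows that no other procedure does substantially better than (2).

**Theorem 2 (Certifiable tolerance).** *For all $m,w,V,\theta$ and $0<\varepsilon<q\le1-\varepsilon$,*
$$\tfrac14\gamma^{3/2}q\,\varepsilon^{1/2}\,\Gamma_{q-\varepsilon}(\theta)\ \le\ \tau_q(\theta)\ \le\ \kappa\,\varepsilon^{-1/2}\,\Gamma_{q+\varepsilon}(\theta).\tag{3}$$

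We call $\varepsilon$ the margin. Section 5.2 shows that neither power of $\varepsilon$ can be improved.

The left inequality uses a Gaussian prior obtained from the dual of (1). Deriving a prior from the dual of a procedure's design problem is an idea used by Juditsky and Nemirovski (2018) for linear estimation. Gaussian projection of a well-spread configuration is familiar from Arora et al. (2009). Here we must show that a single draw disperses every subset of weight $q$, with no loss depending on $m$.

The planning value $\theta^0=0$ requires no prior information, and it yields a bound of order $\Gamma_{q+\varepsilon}(0)+R_1(\theta)$. For equal weights and $qm>1$, this one procedure is optimal, up to constants and the margin, over all classes $\{\theta:R_1(\theta)\le\delta\}$ simultaneously. Indeed, each class contains zero, where (3) applies. It also contains an equally spaced vector with $R_q=\delta(\lceil qm\rceil-1)/(m-1)$.

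The program can be replaced by a more interpretable formula. Let $\bar x_S$ be the $w$-weighted mean of $x$ over $S$. Define $H_S$ by $x^\top H_Sx=\sum_{i\in S}w_i(x_i-\bar x_S)^2$, a heterogeneity statistic of the type introduced by Cochran (1954). Put
$$\Lambda_p(\theta)^2=\min_{S:\,w(S)\ge p}\{\theta^\top H_S\theta+\nu(H_S)\}.$$

**Theorem 3 (One subset suffices).** *Let $0<\varepsilon<p\le1$. From any $\lambda\in\mathcal P_p$ one can compute in polynomial time a subset $S$ with $w(S)\ge p-\varepsilon$ and $H_S\preceq32(p\varepsilon)^{-1}H_\lambda$. Consequently*
$$\frac{p\varepsilon}{32}\,\Lambda_{p-\varepsilon}^2\le\Gamma_p^2\le2\Lambda_p^2,$$
*and, for $2\varepsilon<q\le1-\varepsilon$,*
$$\tfrac1{32}(\gamma q)^{3/2}\varepsilon\,\Lambda_{q-2\varepsilon}(\theta)\le\tau_q(\theta)\le\kappa\,(2/\varepsilon)^{1/2}\Lambda_{q+\varepsilon}(\theta).\tag{4}$$

At complete agreement, the best subset is therefore the one whose between-analysis sum of squares *fluctuates* least. The mean of that sum of squares is known and can be subtracted. For fixed $q$ and $\varepsilon$, committing to one subset before seeing the data costs only a constant, provided that we bound its variance rather than its range.

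We now compare with the projection. Let $s_{ij}^2=\operatorname{var}(X_i-X_j)$, and let $c$ be the $(1-\alpha)$ quantile of the largest absolute standardized contrast error. The sharp upper endpoint of Chatterjee (2026) is
$$U_q=\max\{R_q(x):\ x_j-x_i\le X_j-X_i+cs_{ij}\text{ for all }i,j\}.$$

**Proposition 4 (Cost of projection).** *Let $d\ge1$ be the rank of $V$, and let $q+\varepsilon\le1$. For every $\theta$, with probability at least $1-\alpha$,*
$$U_q\le2(1+2c)\,d^{1/4}\varepsilon^{-1/2}\,\Gamma_{q+\varepsilon}(\theta).$$
*If $V=\sigma^2I_m$, the weights are equal and $k=\lceil qm\rceil\ge2$, then $U_q\ge\sqrt2\,c\sigma/\lfloor(m-1)/(k-1)\rfloor$ for every $X$.*

A union bound gives $c\le\{2\log(m^2/\alpha)\}^{1/2}$. By Theorem 2, the projection thus exceeds $\tau_{q+2\varepsilon}$ by at most a factor of order $m^{1/4}(\log m)^{1/2}$. Independent errors attain this order. There $c$ is of order $(\log m)^{1/2}$, whereas Section 5.1 gives $\tau_q(0)\asymp\sigma m^{-1/4}$ for every fixed $q<1$. As agreeing analyses are added, the sharp projection diverges while the optimal bound tends to zero.

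## 4 Optimal lower bounds

Theorem 2 gives a polynomial-time approximation of $\tau_q$, with constants depending only on $q$, the margin and the error probabilities. Nothing comparable holds for $\ell_q$.

Call an input $(\theta,V)$ *regular* if it is rational, the weights are equal, and $V$ is positive definite with condition number at most $m^5$. A polynomial-time procedure is a randomized polynomial-time algorithm that receives $V$, a planning value, and $X$ rounded to polynomially many binary places.

**Theorem 5 (Hardness of refutation).** *Fix $0<\varepsilon<1/2$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(a) No randomized polynomial-time algorithm distinguishes regular inputs with $\ell_{1-\varepsilon}(\theta)=0$ from those with $\ell_\varepsilon(\theta)>0$.*

*(b) Let $L$ be a polynomial-time procedure that is a valid lower bound at weight $1-\varepsilon$ for every $V$ and planning value. For every $\delta>0$ there are regular inputs, with $m$ arbitrarily large, such that $\ell_\varepsilon(\theta)>0$ but $\mathbb P_\theta(L>0)\le\alpha+\delta$, even when the planning value is $\theta$.*

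In the situation of (b), the data suffice to establish that not even 1% of the analyses agree exactly, if we take $\varepsilon=0.01$. Yet the efficient procedure has essentially no power to exclude that 99% do.

The proof is a noise-stable version of the hardness of satisfying many linear equations (Arora et al., 1997; Guruswami and Raghavendra, 2009). Its statistical ingredient is that validity at one nearby, indistinguishable parameter forces a procedure to report zero.

## 5 Illustrations

### 5.1 Three dependence structures

Take equal weights, $\theta=0$ and a fixed $q\in(0,1)$, with $m$ large. Let $\Pi_S$ be the orthogonal projection onto contrasts within $S$. Then $H_S=\Pi_S/m$, so
$$\Lambda_p(0)^2=m^{-1}\min_{|S|\ge pm}\|\Pi_SV\Pi_S\|_F.$$

Under common variance $\sigma^2$ and common correlation $\varrho$, this equals $\sigma^2(1-\varrho)(\lceil pm\rceil-1)^{1/2}/m$. Hence (4) gives $\tau_q(0)\asymp\sigma(1-\varrho)^{1/2}m^{-1/4}$.

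Under independent errors with standard deviations $\sigma_1\le\dots\le\sigma_m$, a subset of size $k$ has
$$\|\Pi_SV\Pi_S\|_F^2=(1-2/k)\sum_{i\in S}\sigma_i^4+k^{-2}\Big(\sum_{i\in S}\sigma_i^2\Big)^2.$$
When $pm\ge3$, $\Lambda_p(0)^4$ is therefore within a factor three of $m^{-2}\sum_{i\le\lceil pm\rceil}\sigma_i^4$. The noisiest analyses play no part.

A simple model of nested specifications is $V_{ij}=\sigma^2\min(i,j)/m$. Here $\nu(H_S)\le\operatorname{tr}(H_SV)\le\sigma^2$. The vector $x_i=\sigma i/m$ satisfies $xx^\top\preceq V$, so for $|S|=k$,
$$\nu(H_S)\ge x^\top H_Sx\ge\sigma^2k(k^2-1)/(12m^3).$$
Hence $\tau_q(0)\asymp\sigma$. Refining such a sequence of specifications does not improve the order of the certifiable tolerance.

### 5.2 The role of the margin

Let $q=3/4$, $\theta=0$ and $\varepsilon<1/9$. For the right side of (3), take $w=(3/4-\varepsilon,\,1/4+\varepsilon)$ and $V=\operatorname{diag}(0,1)$, so that $R_q(x)=|x_1-x_2|$. The laws at $0$ and $(0,2\gamma)$ are at total variation distance less than $\gamma$, whence $\tau_q(0)\ge\gamma$. Anchoring at the first analysis gives $\Gamma_{q+\varepsilon}(0)^2\le2\varepsilon$. The factor $\varepsilon^{-1/2}$ is thus necessary.

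For the left side, give weight $3/4-2\varepsilon$ to one error-free analysis. Divide the rest equally among $n\ge1/\varepsilon$ analyses with errors $v_j^\top g$, where $g\sim N_2(0,I_2)$ and the $v_j$ are equally spaced on the unit circle. Write the error vector as $Ag$. Every anchor must place weight at least $\varepsilon$ on contrasts of variance one. Since $V$ has rank two,
$$\Gamma_{q-\varepsilon}(0)^2\ge\min_\lambda\operatorname{tr}(H_\lambda V)/\sqrt2\ge\varepsilon/\sqrt2.$$
Choose $\chi$ with $\mathbb P(\|g\|>\chi)\le\min(\alpha,\beta)$. The bound $\sup_{\|h\|\le\chi}R_q(X-Ah)$ is valid. For every $h$, at least $8\varepsilon n$ of the $v_j$ satisfy $|v_j^\top h|\le9\pi\varepsilon\|h\|$, so $R_q(Ah)\le18\pi\varepsilon\|h\|$. Therefore $\tau_q(0)\le36\pi\chi\varepsilon$, and the factor $\varepsilon^{1/2}$ is necessary as well.

## 6 Discussion

The computational asymmetry of the contrast projection belongs to that particular region. Among all valid procedures, agreement can be certified nearly optimally in polynomial time, while optimal refutation is intractable in the worst case.

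Our constants have not been tuned, and for a handful of analyses the projection may well be shorter. One can report the smaller of the two bounds, each at level $\alpha/2$. The benchmark is pointwise, and we do not claim that one procedure attains it at all $\theta$ at once. In particular, a design planned for complete agreement can be lengthened by unanticipated outlying effects.

Two questions remain. One is how to choose the design when $V$ must be estimated and $m$ is large. The other is which covariance structures admit efficient, nearly optimal lower bounds.

## Appendix: Proofs

Throughout, $\mathcal B$ is the set of positive semidefinite matrices with Frobenius norm at most one. For $H\succeq0$,
$$\nu(H)=\max_{B\in\mathcal B}\operatorname{tr}(V^{1/2}HV^{1/2}B).\tag{5}$$
Hence $\nu(H)$ is monotone in $H$ for the semidefinite order. Since $\nu(H)=\|H^{1/2}VH^{1/2}\|_F$, it is also monotone in $V$.

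*Proof of Theorem 1.* We first show that, for every $x$ and $q<p$,
$$x^\top H_\lambda x\ge(p-q)R_q(x)^2/4.\tag{6}$$
If $0\le r<R_q(x)/2$, the set $\{j:|x_j-x_i|\le r\}$ has weight less than $q$. Thus $a_{i\cdot}$ puts mass at least $p-q$ outside it, and $\sum_ja_{ij}(x_i-x_j)^2\ge(p-q)r^2$. Average over $i$ with weights $\mu_i$ and let $r$ increase to obtain (6).

Write $H=H_\lambda$, $D=\theta^\top H\theta$ and $\nu=\nu(H)$. Diagonalizing $H^{1/2}VH^{1/2}$ gives $X^\top HX=\sum_k(\delta_k+\sigma_kg_k)^2$ with independent standard normal $g_k$. Here $\sum\delta_k^2=D$, $\sum\sigma_k^2=\operatorname{tr}(HV)$ and $\sum\sigma_k^4=\nu^2$. In particular $\mathbb EY=D$ and $\max\sigma_k^2\le\nu$.

We use the standard exponential-moment argument (Laurent and Massart, 2000). For $u\ge0$,
$$\log\mathbb Ee^{-u(\delta+\sigma g)^2}=-\tfrac12\log(1+2u\sigma^2)-\frac{u\delta^2}{1+2u\sigma^2}\le-u(\sigma^2+\delta^2)+u^2(\sigma^4+2\sigma^2\delta^2).$$
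Hence $\log\mathbb Ee^{-u(Y-D)}\le u^2\nu(\nu+2D)$. With $z=\log(1/\alpha)$, Chernoff's bound gives, with probability at least $1-\alpha$,
$$D-Y\le2\{z\nu(\nu+2D)\}^{1/2}\le(\nu+2D)/4+4z\nu .$$
On this event $D\le2Y+(1+8z)\nu$, and (6) proves coverage for all $q<p$.

Next, $\operatorname{var}Y\le2\nu^2+4\nu D\le2(D+\nu)^2$. By Chebyshev's inequality, $Y\le D+(2/\beta)^{1/2}(D+\nu)$ with probability at least $1-\beta$. Then $U_q^*\le\kappa(p-q)^{-1/2}(D+\nu)^{1/2}$. Since $x^\top Hx\le R_1(x)^2$ for all $x$, Minkowski's inequality gives $(D+\nu)^{1/2}\le\Gamma_p(\theta^0)+R_1(\theta-\theta^0)$.

For the non-Gaussian extension, $\mathbb EY=D$ and
$$\operatorname{var}Y=\frac{2\operatorname{tr}(H\Sigma H\Sigma)}{n(n-1)}+\frac{4\theta^\top H\Sigma H\theta}{n}\le4\nu(\nu+D).$$
With probability at least $1-\alpha$, therefore, $D-Y\le2\{\nu(\nu+D)/\alpha\}^{1/2}\le(\nu+D)/2+2\nu/\alpha$. This gives $D\le2Y+(1+4/\alpha)\nu$. ∎

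*Proof of Theorem 2.* The right inequality is Theorem 1 with $p=q+\varepsilon$ and $\theta^0=\theta$. For the left, put $p=q-\varepsilon$ and $\Gamma=\Gamma_p(\theta)$. We may assume $\Gamma>0$.

*Step 1: the dual covariance.* By (5), the program (1) is a min–max of a biaffine function over the compact convex sets $\mathcal P_p$ and $\mathcal B$. The minimax theorem gives $B\in\mathcal B$ such that $K=V^{1/2}BV^{1/2}$ satisfies $\theta^\top H_\lambda\theta+\operatorname{tr}(H_\lambda K)\ge\Gamma^2$ for every $\lambda\in\mathcal P_p$. Define $u_{ij}\ge0$ by
$$u_{ij}^2=(\theta_i-\theta_j)^2+K_{ii}+K_{jj}-2K_{ij}.$$
Designs with a single anchor show that
$$\sum_ja_ju_{ij}^2\ge\Gamma^2\qquad\text{for every }i\text{ and }a\in\mathcal A_p.\tag{7}$$

*Step 2: a scale for each anchor.* Fix $0<h<\varepsilon^{1/2}\Gamma$. We claim that for each $i$ there is $t_i>0$ with
$$w\{j:u_{ij}<t_i\}<q-h/t_i.\tag{8}$$
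Suppose this fails for some $i$. Let $a\in\mathcal A_p$ be obtained by filling weight in increasing order of $u_{ij}$. For every $t>0$, its mass on $\{j:u_{ij}\ge t\}$ is
$$(p-w\{j:u_{ij}<t\})_+\le(h/t-\varepsilon)_+.$$
Therefore $\sum_ja_ju_{ij}^2\le\int_0^{h/\varepsilon}2(h-\varepsilon t)\,dt=h^2/\varepsilon<\Gamma^2$, contradicting (7).

*Step 3: a small-ball bound.* A normal variable $T$ with $\mathbb ET^2=\omega^2>0$ satisfies
$$\mathbb P(|T|\le r)\le2r/\omega.\tag{9}$$
This is clear if $r\ge\omega/2$ or $T$ is constant. Otherwise let $T$ have mean $\delta$, variance $\sigma^2$ and density $f$. Since $(1+z^2)e^{-z^2}\le1$, we have $f(y)\{\sigma^2+(y-\delta)^2\}^{1/2}\le(2\pi)^{-1/2}$. For $|y|\le r$, the triangle inequality gives $\{\sigma^2+(y-\delta)^2\}^{1/2}\ge\omega-r\ge\omega/2$. Integrating over $[-r,r]$ proves (9).

*Step 4: the prior is dispersed.* Let $\xi\sim N_m(\theta,\gamma K)$, so that $\mathbb E(\xi_i-\xi_j)^2\ge\gamma u_{ij}^2$. Put $r=\gamma^{3/2}qh/4$ and
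$$Z=\sum_iw_it_i\sum_{j:\,u_{ij}\ge t_i}w_j\mathbf 1\{|\xi_i-\xi_j|\le r\}.$$
By (9), $\mathbb EZ\le2r/\gamma^{1/2}$. If $R_q(\xi)\le r$, some set $S$ of weight at least $q$ has diameter at most $r$. By (8), the inner sum then exceeds $h/t_i$ for every $i\in S$, so $Z\ge qh$. Markov's inequality yields
$$\mathbb P\{R_q(\xi)\le r\}\le\frac{2r}{\gamma^{1/2}qh}=\frac\gamma2.$$

*Step 5: the prior is undetectable.* Under this prior the marginal law of $X$ is $Q=N_m(\theta,V+\gamma K)$. The laws $Q$ and $\mathbb P_\theta$ are the images of $N_m(0,I+\gamma B)$ and $N_m(0,I)$ under $g\mapsto\theta+V^{1/2}g$. If $b_k$ are the eigenvalues of $B$, the Kullback–Leibler divergence of the first of these from the second is
$$\tfrac12\sum_k\{\gamma b_k-\log(1+\gamma b_k)\}\le\gamma^2/4.$$
By Pinsker's inequality, $Q$ and $\mathbb P_\theta$ are within $\gamma/\sqrt8$ in total variation. Any valid $U$ has $Q(U\le r)\le\alpha+\gamma/2$ by Step 4. Thus
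$$\mathbb P_\theta(U\le r)\le\alpha+\gamma/2+\gamma/\sqrt8<1-\beta,$$
and $\tau_q(\theta)\ge r$. Let $h$ increase to $\varepsilon^{1/2}\Gamma$. ∎

*Proof of Theorem 3.* The argument uses common neighbours, as in dependent random choice (Fox and Sudakov, 2011). Write $\lambda_{ij}=\mu_ia_{ij}$ and $\phi_{jk}=\sum_i\mu_ia_{ij}a_{ik}/(w_jw_k)$. Expanding each square about $x_i$ gives
$$\sum_{j,k}w_jw_k\phi_{jk}(x_j-x_k)^2=\sum_i\mu_i\sum_{j,k}a_{ij}a_{ik}(x_j-x_k)^2\le2p\,x^\top H_\lambda x.\tag{10}$$

Put $\eta=p\varepsilon/4$ and call $(j,k)$ light if $\phi_{jk}<\eta$. Then
$$\sum_i\mu_i\sum_{\text{light}}a_{ij}a_{ik}=\sum_{\text{light}}w_jw_k\phi_{jk}\le\eta.$$
So some row $a=a_{i\cdot}$ has $\sum_{\text{light}}a_ja_k\le\eta$, and it can be found by trying every row. Let $N_j=\{k:\phi_{jk}\ge\eta\}$ and $S=\{j:a(N_j)\ge3p/4\}$, where $a(N)=\sum_{k\in N}a_k$. Markov's inequality gives $a(S^c)\le4\eta/p=\varepsilon$. Hence $w(S)\ge a(S)\ge p-\varepsilon$.

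For $j,l\in S$ we have $w(N_j\cap N_l)\ge a(N_j\cap N_l)\ge p/2$. Put $E_j=\sum_{k\in N_j}w_k(x_j-x_k)^2$. Averaging $(x_j-x_l)^2\le2(x_j-x_k)^2+2(x_l-x_k)^2$ over $k\in N_j\cap N_l$ gives $(x_j-x_l)^2\le4(E_j+E_l)/p$. By (10),
$$x^\top H_Sx=\frac1{2w(S)}\sum_{j,l\in S}w_jw_l(x_j-x_l)^2\le\frac4p\sum_{j\in S}w_jE_j\le\frac8\eta\,x^\top H_\lambda x.$$
This is the stated domination. Monotonicity of $\nu$ now gives $(p\varepsilon/32)\Lambda_{p-\varepsilon}^2\le\Gamma_p^2$.

Conversely, if $w(S)\ge p$, the design $\lambda_{ij}=pw_iw_j/w(S)^2$ on $S\times S$ lies in $\mathcal P_p$. It has $H_\lambda=\{2p/w(S)\}H_S\preceq2H_S$, so $\Gamma_p^2\le2\Lambda_p^2$. Substituting both comparisons in (3), and using $q-\varepsilon\ge q/2$, proves (4). ∎

*Proof of Proposition 4.* Let $\lambda$ solve (1) with $p=q+\varepsilon$, and write $\Gamma=\Gamma_p(\theta)$. The formula $\rho_{ij}^2=\mathbb E_\theta(X_i-X_j)^2=(\theta_i-\theta_j)^2+s_{ij}^2$ defines a pseudometric. By the Cauchy–Schwarz inequality, $\operatorname{tr}(H_\lambda V)\le d^{1/2}\nu(H_\lambda)$. Hence $\sum\lambda_{ij}\rho_{ij}^2\le d^{1/2}\Gamma^2$, and some anchor $i$ has $\sum_ja_{ij}\rho_{ij}^2\le d^{1/2}\Gamma^2$.

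The $\rho$-ball $S$ of radius $d^{1/4}\varepsilon^{-1/2}\Gamma$ about $i$ therefore has weight at least $q$. On the simultaneous coverage event, $X_k-X_j+cs_{jk}\le(1+2c)\rho_{jk}$ for all $j,k$. Applying this within $S$ proves the first claim.

For the second, we use the staircase configuration of Chatterjee (2026). Put $J=\lfloor(m-1)/(k-1)\rfloor$, and add $\sqrt2\,c\sigma\lfloor(i-1)/(k-1)\rfloor/J$ to the $i$th smallest coordinate of $X$. The result satisfies all the contrast constraints and has the same ordering as $X$. Any $k$ consecutive entries span at least $\sqrt2\,c\sigma/J$. ∎

*Proof of Theorem 5.* We use two published results.

The first is the hardness of gap set cover (Bellare et al., 1993), in the form used by Arora et al. (1997). For every constant $C>1$, given a zero–one matrix $M$ with $n$ columns and an integer $k\ge1$, it is NP-hard to distinguish the following cases.

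- *Yes:* $Mx^*=\mathbf 1$ for some $x^*\in\{0,1\}^n$ with at most $k$ ones.
- *No:* every set of columns whose sum has no zero entry has at least $Ck$ members.

The second is the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5). For $m$ independent draws from one distribution and a class of sets with shatter coefficient $s(m)$, empirical frequencies are uniformly within $t$ of their probabilities, except with probability at most $8s(m)e^{-mt^2/32}$.

Choose $C$ with $e^{-C\varepsilon/4}\le\varepsilon/4$. We may assume that $n$ exceeds any given constant and that $Mx=\mathbf 1$ has a real solution, since other instances can be decided directly.

*Step 1: a random row.* Choose integer powers of two $N$ and $\zeta$ with $4/\varepsilon\le N<8/\varepsilon$ and $\varepsilon/(4k)<\zeta\le\varepsilon/(2k)$. Let $v\in\mathbb Z^n$ have independent entries, each zero with probability $1-\zeta$ and otherwise uniform on $\{1,\dots,N\}$. In the yes case, $\mathbb P(v^\top x^*\ne0)\le\varepsilon/2$.

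In the no case, let $x$ be any real solution of $Mx=\mathbf 1$. The columns with $x_j\ge1/n$ cover every row, so there are at least $Ck$ of them. Except with probability $e^{-Ck\zeta}\le\varepsilon/4$, one of these has $v_j\ne0$. Condition on the support of $v$, take the first such $j$, and condition on the other entries. Then $v^\top x$ has $N$ equally likely values, spaced at least $1/n$ apart. Thus every interval of length $1/(2n)$ contains $v^\top x$ with probability at most $\varepsilon/2$.

*Step 2: the matrix of analyses.* Let $W$ have $m=n^2$ independent rows distributed as $v$. The slabs $\{v:a\le v^\top x\le b\}$ are intersections of two half-spaces, so $s(m)\le(m+1)^{2(n+1)}$. With probability tending to one as $n\to\infty$, all slab frequencies are within $\varepsilon/4$ of their probabilities. On this event,
$$
\begin{aligned}
&R_{1-\varepsilon}(Wx^*)=0&&\text{in the yes case},\\
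&R_\varepsilon(Wx)\ge1/(2n)\ \text{ whenever }Mx=\mathbf 1&&\text{in the no case}.
\end{aligned}\tag{11}
$$

Let $x^0$ be the minimum-norm solution of $Mx=\mathbf 1$, and let $P$ be the orthogonal projection onto $\ker M$. Both are rational and computable in polynomial time. Set
$$\theta=Wx^0,\qquad V=n^2WPW^\top+n^{-4}I_m.$$
The condition number is at most $1+N^2n^9\le m^5$ for large $n$, so the input is regular. Under any mean $\xi$ we can write $X=\xi+nWPg+n^{-2}g'$, with independent standard normal vectors $g$ and $g'$.

*Step 3: the yes case.* Here $Wx^*=\theta+WPx^*$. Changing the mean from $\theta$ to $Wx^*$ amounts to shifting $g$ by $x^*/n$, which has norm at most $n^{-1/2}$. The two laws of $X$ are therefore within $n^{-1/2}$ in total variation. By (11), a valid lower bound $L$ at weight $1-\varepsilon$ is positive with probability at most $\alpha$ under $Wx^*$. Hence
$$\mathbb P_\theta(L>0)\le\alpha+n^{-1/2}<1-\beta,\tag{12}$$
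and $\ell_{1-\varepsilon}(\theta)=0$.

*Step 4: the no case.* Define
$$L^\circ=\Big[\inf_{y\in\ker M}R_\varepsilon(X+Wy)-\frac1{8n}\Big]_+.$$
For large $n$, the event $\|g'\|_\infty\le n/16$ has probability at least $1-\min(\alpha,\beta)$. On it, adding $n^{-2}g'$ to any vector changes $R_\varepsilon$ by at most $1/(8n)$.

Taking $y=-nPg$ shows that $L^\circ\le R_\varepsilon(\xi)$ on this event for every true mean $\xi$, so $L^\circ$ is valid. Under $\theta$, we have $X+Wy=W(x^0+nPg+y)+n^{-2}g'$, and the vector in parentheses solves $Mx=\mathbf 1$. By (11), $L^\circ\ge1/(4n)$ on the same event. Hence $\ell_\varepsilon(\theta)\ge1/(4n)$. An algorithm as in (a) would thus decide gap set cover with bounded error, which proves (a).

*Step 5: efficient procedures.* Suppose (b) fails for some $L$ and $\delta$. For large $n$, the no case then gives $\mathbb P_\theta(L>0)>\alpha+\delta$, whereas the yes case gives (12).

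The rounded observation can be simulated in polynomial time with negligible total variation error. It suffices to generate $g$ and $g'$ to enough binary places, because each coordinate of $X$ is normal with variance at least $n^{-4}$. Running $L$ on a constant number of simulated observations separates the two cases with bounded error. This contradicts $\mathrm{NP}\not\subseteq\mathrm{BPP}$. ∎
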